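# Stochastic Nash Equilibrium Problems with Heavy Tails: Rates of Convergence of Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Zhang proved that stationary points of sample average Nash equilibrium problems converge at an exponential rate under conditions that include calmness and exponential moments of the Lipschitz moduli. We treat moduli that are only integrable, in games that either are semialgebraic or have outer semicontinuous generalized gradients with a continuous mean. Let $n$ be the total dimension of the strategies. Convergence on compact sets remains exponential if $n$ observations cannot create a false approximate stationary point, however much their heavy-tailed parts are magnified. When the heavy tails enter through coefficients that are heavy-tailed along every ray of their range, this condition is also necessary for exponential convergence of approximate stationary points. We then find the exact exponent, provided the remaining noise has all exponential moments. For independent coefficients with power tails, the error probability with $N$ observations is either exponentially small or of exact order $N^{-\pi}$, where $\pi$ is determined by at most $n$ observations. In strongly monotone games the results carry over to exact equilibria. An electricity market with price spikes is worked out.

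**Key words.** Stochastic Nash equilibrium, exponential convergence, heavy tails, Nash-C-stationary point, Carathéodory's theorem.

## 1 Introduction

Consider a game in which player $i\in\{1,\dots,\hat i\}$ chooses $x_i$ in a closed convex set $X_i\subset\mathbb R^{n_i}$ and solves

$$\min_{x_i\in X_i}\ \mathbb E[v_i(x_i,x_{-i},\xi)]. \tag{1.1}$$

Here $x_{-i}$ collects the rivals' decisions, $\xi$ is a random vector with law $P$, and $v_i$ is locally Lipschitz in $x_i$. Put $X=\prod_iX_i$, $n=\sum_in_i$ and

$$A(x,\xi)=\partial_{x_1}v_1(x,\xi)\times\dots\times\partial_{x_{\hat i}}v_{\hat i}(x,\xi),$$

where $\partial_{x_i}$ is the Clarke generalized gradient. A *weak Nash-C-stationary point* is a solution of

$$0\in\mathbb E[A(x,\xi)]+\mathcal N_X(x). \tag{1.2}$$

Given an i.i.d. sample $\xi^1,\dots,\xi^N$, the sample average approximation (SAA) of (1.2) is

$$0\in A_N(x)+\mathcal N_X(x),\qquad A_N(x):=\frac1N\sum_{k=1}^NA(x,\xi^k). \tag{1.3}$$

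Fix a compact set $\mathcal X\subset X$. Let $X^*$ be the set of solutions of (1.2) in $\mathcal X$, and let $x^N\in\mathcal X$ solve (1.3). The main result of Xu and Zhang [24, Theorem 4.4] is the bound

$$\operatorname{Prob}\{d(x^N,X^*)\ge\epsilon\}\le c(\epsilon)e^{-\beta(\epsilon)N}. \tag{1.4}$$

They assume that the expected Clarke derivatives are continuous, that the random Clarke derivatives are H-calm from above, and that the Lipschitz and calmness moduli have finite exponential moments.

Related exponential bounds appear in [3, 8, 13, 15, 19], under boundedness or exponential moment assumptions. Recent work on sampled subdifferentials [10, 17, 20, 21] has clarified when uniform and graphical laws of large numbers hold and has produced error bounds of order about $N^{-1/2}$. For heavy-tailed optimization problems, Lacker [9] and Liu and Tong [11] give polynomial bounds on the error probability. Oliveira and Thompson [14] give deviation inequalities that involve empirical moduli, and Bartl and Mendelson [1] replace SAA by another estimator. To our knowledge, these works do not decide which heavy-tailed nonsmooth games satisfy (1.4), or what the rate is in a given game that does not.

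Nonsmoothness creates a specific obstacle. One large observation can produce false equilibria on its own kink, and that kink misses any given point with probability one. Example 5.1 gives two problems whose generalized gradients agree almost surely at each nonstationary point. The error probability is zero in one and polynomial in the other. No test based on moment generating functions or relative entropy at fixed nonstationary points can distinguish them. Our test looks instead at $n$ observations jointly, at a point that may depend on them.

The contributions are as follows. All of them concern games with integrable moduli that either satisfy the continuity and semicontinuity implied by the hypotheses of [24] or are semialgebraic.

(a) We replace calmness and exponential moments by a condition on $n$ observations and prove exponential convergence (Theorem 4.1). The condition is automatic under the hypotheses of [24], so (1.4) is a special case (Corollary 4.1). The number $n$ cannot be reduced (Example 5.2).

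(b) When the heavy tails enter through coefficients, in the sense of Assumption 4.1, the condition is necessary and sufficient. If the remaining noise has all exponential moments, we obtain the exact exponent (Theorem 4.2).

(c) For independent coefficients with power tails, we determine the error probability up to constant factors whenever it is not exponentially small (Theorem 4.3). Section 6 gives its order explicitly for an electricity market.

The lower bounds in (b) and (c) concern solutions of (1.3) up to an arbitrarily small fixed tolerance. For strongly monotone games we transfer them to exact solutions (Theorem 5.1). We do not claim necessity without Assumption 4.1. As in [24], the target is the set of weak stationary points.

Several tools come from earlier work. That heavy-tailed rare events are caused by the cheapest collection of big jumps is a known principle; see Rhee, Blanchet and Zwart [16], and Gantert, Prochno and Tuchel [7] for sums of random vectors. Our treatment of the bounded part of the sample follows the covering argument of Shapiro and Xu [18] and is a one-sided relative of Wu's theorem on empirical processes [23]. The step we add is to apply Carathéodory's theorem to the large observations at the random stationary point itself. This needs no control of how those observations vary with $x$.

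## 2 Preliminaries

We write $\mathcal B$ for the closed unit ball. For nonempty compact sets $S,S'$, let $\|S\|=\max_{a\in S}\|a\|$, $\sigma(S,u)=\max_{a\in S}a^Tu$ and $\mathbb D(S,S')=\max_{a\in S}d(a,S')$, and let $\mathbb H$ be the Hausdorff distance. For convex sets, $\mathbb H(S,S')=\max_{\|u\|\le1}|\sigma(S,u)-\sigma(S',u)|$.

Expectations of sets are Aumann integrals. For an integrably bounded random compact convex set, the expectation is compact and convex, and it commutes with $\sigma(\cdot,u)$; see [12].

All given functions and graphs are Borel, and the probability space is complete. The suprema and solvability events below are then measurable by the projection theorem. We write $a_N\asymp b_N$ if $a_N/b_N$ stays between two positive constants for large $N$.

### 2.1 Four inequalities

Let $\mathcal Q$ be the set of probability measures with a bounded density relative to $P$. For $Q\in\mathcal Q$ put $\mathrm{KL}(Q)=\mathbb E_Q[\log(dQ/dP)]$.

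**Lemma 2.1**

(i) *If $Q\in\mathcal Q$ and $f$ is bounded, then $\mathbb E_Qf\le\mathrm{KL}(Q)+\log\mathbb Ee^f$.*

(ii) *If $\nu_0,\dots,\nu_r$ are the sample frequencies of a partition $\Xi_0,\dots,\Xi_r$, then*
$$\operatorname{Prob}\Big\{\sum_l\nu_l\log\frac{\nu_l}{P(\Xi_l)}>L\Big\}\le(N+1)^{r+1}e^{-LN}.$$

(iii) *If $0\le f_x\le1$ and $S=\sup_x\sum_kf_x(\xi^k)$, then $\log\mathbb Ee^{tS}\le(e^t-1)\mathbb ES$ for $t\ge0$.*

(iv) *If $V_k\in[0,b]$ are independent and $\sum_k\mathbb EV_k^2\le v$, then for $t>0$*
$$\operatorname{Prob}\Big\{\sum_k(V_k-\mathbb EV_k)\ge t\Big\}\le\Big(\frac{ev}{bt}\Big)^{t/b}.$$

Part (i) is the entropy inequality and (ii) is the method of types [5, Section 2.1]. Part (iii) is the inequality for self-bounding functions [2, Theorem 6.12], and (iv) follows from Bennett's inequality [2, Theorem 2.9].

### 2.2 Change of measure

The next lemma is a uniform form of a standard argument. Its proof is in the appendix.

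**Lemma 2.2** *Let $\kappa\ge0$ be integrable, $Q\in\mathcal Q$, $\rho>0$, and let $s\ge0$ be an integer. For a measurable vector function $a$ with $\|a\|\le\kappa$, put*

$$E_N(a)=\Big\{\Big\|\frac1N\sum_{k=s+1}^Na(\xi^k)-\mathbb E_Qa\Big\|\le\rho\Big\}.$$

*Then $\liminf_NN^{-1}\log\inf_a\operatorname{Prob}(E_N(a))\ge-\mathrm{KL}(Q)$. If $Q=P$, then $\inf_a\operatorname{Prob}(E_N(a))\to1$.*

## 3 First order equilibrium conditions

The following two assumptions are in force throughout Sections 3–5.

**Assumption 3.1** *There is an integrable function $\kappa$ with $\|A(x,\xi)\|\le\kappa(\xi)$ for all $x\in\mathcal X$ and all $\xi$.*

**Assumption 3.2** *At least one of the following holds.*

(a) *For each $x\in\mathcal X$ and almost every $\xi$, the restriction of $A(\cdot,\xi)$ to $\mathcal X$ is outer semicontinuous at $x$. Moreover $x\mapsto\mathbb E[\sigma(A(x,\xi),u)]$ is continuous on $\mathcal X$ for each $u$.*

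(b) *Each $v_i$ is a semialgebraic function of $(x,\xi)$.*

Since $\sigma(A(x,\xi),u)$ is the sum of the players' Clarke derivatives, the continuity and calmness hypotheses of [24, Theorem 4.4] imply (a). Alternative (b) places no restriction on $P$ and allows a discontinuous mean. Both alternatives yield the following covering property, which is proved in the appendix.

**Lemma 3.1** *For each $\delta>0$ there are Borel sets $U_1,\dots,U_J$ with union $\mathcal X$, and points $\bar x^j\in\mathcal X$, such that for every $j$ and all large $N$*

$$\sup_{x\in U_j}\mathbb E\,\mathbb H(A(x,\xi),A(\bar x^j,\xi))\le\delta,\qquad
\mathbb E\sup_{x\in U_j}\frac1N\sum_{k=1}^N\mathbb D(A(x,\xi^k),A(\bar x^j,\xi^k))\le2\delta.$$

We next introduce a tolerance. Let $Y$ be the intersection of $X$ with a closed ball whose interior contains $\mathcal X$, and let $D=1+\operatorname{diam}Y$. For $x\in\mathcal X$ and $\eta\ge0$ put

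$$\mathcal N^\eta(x)=\{a:\ a^T(y-x)\le\eta\ \text{ for all }y\in Y\}.$$

Then $\mathcal N^0(x)=\mathcal N_X(x)$, and for $\rho,\lambda>0$

$$\mathcal N^\eta(x)+\rho\mathcal B\subset\mathcal N^{\eta+D\rho}(x),\qquad\lambda\mathcal N^\eta(x)=\mathcal N^{\lambda\eta}(x). \tag{3.1}$$

We call $x$ *$\eta$-stationary* if $0\in A_N(x)+\mathcal N^\eta(x)$. For a closed set $F\subset\mathcal X$ let

$$p_N(F,\eta)=\operatorname{Prob}\{F\text{ contains an }\eta\text{-stationary point}\}.$$

The main case is $F_\epsilon=\{x\in\mathcal X:d(x,X^*)\ge\epsilon\}$. For every $\eta\ge0$, $p_N(F_\epsilon,\eta)$ bounds the left side of (1.4). We abbreviate $\bar A_Q(x)=\mathbb E_Q[A(x,\xi)]$ and $\bar A=\bar A_P$.

**Definition 3.1** *A mapping $W(x,\xi)$ with nonempty compact values is a* heavy part *of $A$ if*

$$\mathbb H(A(x,\xi),W(x,\xi))\le g(\xi)\quad\text{for all }x\in\mathcal X, \tag{3.2}$$

*where $\mathbb Ee^{\tau g}<\infty$ for some $\tau>0$.*

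One may always take $W=A$. If $\kappa$ has an exponential moment, one may take $W=\{0\}$. More generally, suppose $v_i=u_i+w_i$ and the Lipschitz modulus of $u_i$ in $x_i$ has an exponential moment. Then $\prod_i\partial_{x_i}w_i$ is a heavy part, by the sum rule [4, Proposition 2.3.3].

Fix a heavy part and define the random cone

$$K(x;\xi^1,\dots,\xi^n)=\Big\{\sum_{j=1}^n\lambda_jw^j:\ \lambda_j\ge0,\ w^j\in W(x,\xi^j)\Big\}.$$

**Definition 3.2** *A closed set $F\subset\mathcal X$ is* shock-proof *if there is $\eta>0$ such that, with probability one, the inclusion*

$$0\in\bar A(x)+K(x;\xi^1,\dots,\xi^n)+\mathcal N^\eta(x) \tag{3.3}$$

*has no solution $x\in F$.*

This condition involves neither the sample size nor the magnitude of $W$. Note that the solution $x$ in (3.3) may depend on $\xi^1,\dots,\xi^n$.

By Carathéodory's theorem, a nonnegative combination of vectors in $\mathbb R^n$ is a nonnegative combination of at most $n$ of them. Hence, for $N\ge n$, every $x$ and every $T\subset\{1,\dots,N\}$,

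$$\frac1N\sum_{k\in T}W(x,\xi^k)\subset\bigcup_{k_1<\dots<k_n}K(x;\xi^{k_1},\dots,\xi^{k_n}). \tag{3.4}$$

The union is finite, and each tuple in it has the law of $(\xi^1,\dots,\xi^n)$.

## 4 Convergence analysis

We split the sample at a level $M$. Write $\chi=\mathbf 1\{\kappa\le M\}$, $\chi_k=\chi(\xi^k)$ and $T=\{k\le N:\chi_k=0\}$. Observations outside $T$ are handled by concentration, and those in $T$ by (3.4).

### 4.1 Exponential convergence

**Proposition 4.1** *Let $M,L,\rho>0$ and $\Xi_0=\{\kappa>M\}$. The set $\{\kappa\le M\}$ can be partitioned, up to a null set, into sets $\Xi_1,\dots,\Xi_r$ of positive probability with the following property. Let $\nu_l$ be the sample frequency of $\Xi_l$. For large $N$, outside an event of probability at most $(N+1)^{r+2}e^{-LN}$,*

$$\sum_{l=0}^r\nu_l\log\frac{\nu_l}{P(\Xi_l)}\le L \tag{4.1}$$

*and*

$$\frac1N\sum_{k=1}^N\chi_kA(x,\xi^k)\subset\sum_{l=1}^r\nu_l\,\mathbb E[A(x,\xi)\mid\Xi_l]+3\rho\mathcal B\quad\text{for all }x\in\mathcal X. \tag{4.2}$$

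**Proof.** Put $t=2M(L+1)/\rho$, choose $\delta>0$ with $(e^t-1)\delta/M\le1$, and take $U_j,\bar x^j$ from Lemma 3.1. Apply Lemma 2.1(iii) to

$$f_x=\frac{\chi\,\mathbb D(A(x,\cdot),A(\bar x^j,\cdot))}{2M},\qquad x\in U_j.$$

For large $N$ we have $\mathbb ES\le N\delta/M$, so $\mathbb Ee^{tS}\le e^N$. By Markov's inequality, outside an event of probability at most $Je^{-LN}$,

$$\frac1N\sum_k\chi_kA(x,\xi^k)\subset\frac1N\sum_k\chi_kA(\bar x^j,\xi^k)+\rho\mathcal B\quad\text{for all }j\text{ and }x\in U_j. \tag{4.3}$$

The compact convex subsets of $M\mathcal B$ are totally bounded under $\mathbb H$. We can therefore choose the partition so that each $A(\bar x^j,\cdot)$ varies by at most $\rho$ on each $\Xi_l$, $l\ge1$. Comparing support functions gives, almost surely,

$$\frac1N\sum_k\chi_kA(\bar x^j,\xi^k)\subset\sum_{l\ge1}\nu_l\,\mathbb E[A(\bar x^j,\xi)\mid\Xi_l]+\rho\mathcal B. \tag{4.4}$$

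By Lemma 2.1(ii), (4.1) fails with probability at most $(N+1)^{r+1}e^{-LN}$. When it holds, the measure $Q_\nu=\sum_{l\ge0}\nu_lP(\cdot\mid\Xi_l)$ satisfies $\mathrm{KL}(Q_\nu)\le L$. (The term $l=0$ is omitted if $P(\Xi_0)=0$.)

For $x\in U_j$, the function $f=\chi\,\mathbb H(A(x,\cdot),A(\bar x^j,\cdot))/(2M)$ takes values in $[0,1]$, so $\log\mathbb Ee^{tf}\le(e^t-1)\mathbb Ef\le1$. Lemma 2.1(i) gives $2M\,\mathbb E_{Q_\nu}f\le\rho$. Thus $\bar x^j$ may be replaced by $x$ on the right of (4.4) at the cost of another $\rho\mathcal B$. Together with (4.3), this proves (4.2). ∎

**Proposition 4.2** *For each $\rho>0$ and each sufficiently large $M$, there are $c,\beta>0$ such that, with probability at least $1-ce^{-\beta N}$,*

$$A_N(x)\subset\bar A(x)+\frac1N\sum_{k\in T}W(x,\xi^k)+\rho\mathcal B\quad\text{for all }x\in\mathcal X. \tag{4.5}$$

**Proof.** Let $\rho'=\rho/7$, and let $M$ be so large that $\mathbb E[(\kappa+g)(1-\chi)]\le\rho'$. Apply Proposition 4.1 with $L=1$ and $\rho'$. By Chernoff's bound, the inequalities

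$$M\sum_{l\ge1}|\nu_l-P(\Xi_l)|\le\rho',\qquad\frac1N\sum_{k\in T}g(\xi^k)\le2\rho'$$

fail with exponentially small probability.

The first inequality places the sum on the right of (4.2) within $\rho'$ of $\mathbb E[\chi A(x,\xi)]$, and hence within $2\rho'$ of $\bar A(x)$. By the second and (3.2), $A$ may be replaced by $W$ for $k\in T$ at a cost of $2\rho'$. Adding the error $3\rho'$ in (4.2) gives (4.5). ∎

**Theorem 4.1** *Let Assumptions 3.1 and 3.2 hold. If $F$ is shock-proof for some heavy part of $A$, then there are $\eta,c,\beta>0$ such that*

$$p_N(F,\eta)\le ce^{-\beta N}\quad\text{for all }N. \tag{4.6}$$

**Proof.** Choose $\eta>0$ so that Definition 3.2 holds with tolerance $2\eta$. Apply Proposition 4.2 with $\rho=\eta/D$, and let $N\ge n$. Suppose (4.5) holds and $x\in F$ is $\eta$-stationary. By (3.1) and (3.4),

$$0\in\bar A(x)+K(x;\xi^{k_1},\dots,\xi^{k_n})+\mathcal N^{2\eta}(x)$$

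for some $k_1<\dots<k_n$. For each fixed tuple of indices, the event that this inclusion has a solution in $F$ is null. So $p_N(F,\eta)$ is at most the probability that (4.5) fails. Enlarging $c$ covers $N<n$. ∎

**Corollary 4.1** *If Assumption 3.2(a) holds and $\kappa$ has an exponential moment, then every $F_\epsilon$ is shock-proof for $W=\{0\}$. In particular, Theorem 4.1 contains [24, Theorem 4.4].*

**Proof.** Otherwise there are $x^j\in F_\epsilon$ with $0\in\bar A(x^j)+\mathcal N^{1/j}(x^j)$. Since $\bar A$ is bounded and continuous, a cluster point of $(x^j)$ lies in $F_\epsilon\cap X^*$. This set is empty. ∎

### 4.2 Necessity and the exact exponent

For a converse, the magnifications allowed in (3.3) must occur in the sample with a probability that is not exponentially small.

**Assumption 4.1** *There are random vectors $\theta=\theta(\xi)$ and $Z=Z(\xi)$, with $Z$ in a closed cone $\Lambda\subset\mathbb R^m$, such that the heavy part has the form $W(x,\theta,Z)$ and the following hold.*

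(a) *For all $x,\theta$, all $z,z'\in\Lambda$ and all $\lambda\ge0$,*
$$W(x,\theta,\lambda z)=\lambda W(x,\theta,z),\qquad\mathbb H(W(x,\theta,z),W(x,\theta,z'))\le\|z-z'\|.$$

(b) *For each $z\in\Lambda$ and $\rho>0$, almost surely*
$$N^{-1}\log\operatorname{Prob}\{\|Z/N-z\|<\rho\mid\theta\}\to0.$$

After a rescaling of $Z$, part (a) holds for objectives

$$v_i(x,\xi)=u_i(x,\xi)+Z^Tw_i(x,\theta),$$

where the modulus of $u_i$ has an exponential moment and $w_i$ is uniformly Lipschitz in $x_i$. The functions $w_i$ may be nonconvex and may have kinks that move with $\theta$.

Part (b) holds, for example, if $Z$ is independent of $\theta$ and either is multivariate Student or has independent components that are Pareto, lognormal, or Weibull with shape below one.

For $\eta>0$, let $\beta(F,\eta)$ be the infimum of $\mathrm{KL}(Q)$ over those $Q\in\mathcal Q$ for which

$$0\in\bar A_Q(x)+K(x;\xi^1,\dots,\xi^n)+\mathcal N^\eta(x) \tag{4.7}$$

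has a solution $x\in F$ with positive probability. Put $\inf\emptyset=\infty$ and $\beta(F)=\sup_{\eta>0}\beta(F,\eta)$. Thus a change of distribution costs its relative entropy, while $n$ shocks cost nothing.

**Theorem 4.2** *Let Assumptions 3.1, 3.2 and 4.1 hold, and let $F\subset\mathcal X$ be closed.*

(i) *For every $\eta>0$, $\ \liminf_NN^{-1}\log p_N(F,\eta)\ge-\beta(F)$.*

(ii) *The bound (4.6) holds for some $\eta,c,\beta>0$ if and only if $F$ is shock-proof. If $F$ is not shock-proof, then $N^{-1}\log p_N(F,\eta)\to0$ for every $\eta>0$.*

(iii) *If $\mathbb Ee^{\tau g}<\infty$ for all $\tau$, then*
$$\lim_{\eta\downarrow0}\liminf_{N\to\infty}\frac{\log p_N(F,\eta)}N=\lim_{\eta\downarrow0}\limsup_{N\to\infty}\frac{\log p_N(F,\eta)}N=-\beta(F).$$

The lower bounds rest on the following lemma. We write $\theta^k=\theta(\xi^k)$ and $Z^k=Z(\xi^k)$.

**Lemma 4.1** *Let Assumption 4.1(a) hold. Let $Q\in\mathcal Q$, $\eta>0$, $\rho=\eta/(8nD)$ and $0\le s\le n$. For $j\le s$, let $\Lambda_j'$ be a countable dense subset of a set $\Lambda_j\subset\Lambda$. Suppose that, with positive probability, there are $x\in F$ and $z^j\in\Lambda_j$ with*

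$$0\in\bar A_Q(x)+\sum_{j=1}^sW(x,\theta^j,z^j)+\mathcal N^{\eta/2}(x).$$

*Then there are fixed $\bar z^j\in\Lambda_j'$ and a set $S$ with $\operatorname{Prob}\{(\theta^1,\dots,\theta^s)\in S\}>0$ that have the following property. Whenever*

$$(\theta^1,\dots,\theta^s)\in S,\qquad\|Z^j/N-\bar z^j\|<\rho,\qquad g(\xi^j)\le\rho N\quad(j\le s), \tag{4.8}$$

*there is a function $a$ with $\|a\|\le\kappa$, determined by $\theta^1,\dots,\theta^s$, such that $F$ contains an $\eta$-stationary point on the event $E_N(a)$ of Lemma 2.2.*

**Proof.** Move each $z^j$ by at most $\rho$ into $\Lambda_j'$. There are only countably many outcomes. Hence, for some fixed $\bar z^1,\dots,\bar z^s$, the set $S$ of tuples for which

$$0\in\bar A_Q(x)+\sum_{j\le s}W(x,\theta^j,\bar z^j)+\mathcal N^{\eta/2+nD\rho}(x)$$

has a solution $x\in F$ has positive probability.

For a tuple in $S$, choose such an $x$. Choose also a measurable selection $a(\cdot)$ of $A(x,\cdot)$ whose $Q$-mean realizes the inclusion. By (3.2), Assumption 4.1(a) and (4.8),

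$$W(x,\theta^j,\bar z^j)\subset N^{-1}A(x,\xi^j)+2\rho\mathcal B.$$

On $E_N(a)$ we also have $\mathbb E_Qa\in N^{-1}\sum_{k>s}A(x,\xi^k)+\rho\mathcal B$. So $x$ is stationary with tolerance $\eta/2+(3n+1)D\rho\le\eta$. ∎

**Proof of Theorem 4.2.** Part (i). There is nothing to prove if $\beta(F)=\infty$. Otherwise let $Q$ be admissible in the definition of $\beta(F,\eta/2)$. Since $\lambda_jW(x,\theta^j,Z^j)=W(x,\theta^j,\lambda_jZ^j)$, Lemma 4.1 applies with $s=n$ and $\Lambda_j=\Lambda$. The first two conditions in (4.8) have probability

$$\mathbb E\Big[\mathbf 1_S\prod_{j=1}^n\operatorname{Prob}\{\|Z^j/N-\bar z^j\|<\rho\mid\theta^j\}\Big].$$

By Assumption 4.1(b), for each $\delta>0$ this is at least $\frac12\operatorname{Prob}(S)e^{-\delta N}$ when $N$ is large. The third condition fails with probability $O(e^{-\tau\rho N})$. Hence (4.8) has probability $e^{-o(N)}$.

Now condition on $\xi^1,\dots,\xi^n$ and apply Lemma 2.2, which is uniform in $a$. This gives $\liminf_NN^{-1}\log p_N(F,\eta)\ge-\mathrm{KL}(Q)$. Optimize over $Q$ and use $\beta(F,\eta/2)\le\beta(F)$.

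Part (ii). Sufficiency is Theorem 4.1. If $F$ is not shock-proof, then $Q=P$ is admissible for every $\eta$. So $\beta(F)=0$, and (i) applies.

Part (iii). In view of (i), it suffices to prove

$$\limsup_NN^{-1}\log p_N(F,\eta)\le-L\quad\text{whenever }0<L<\beta(F,4\eta).$$

Let $\varphi(q)=-q\log q-(1-q)\log(1-q)$, and choose $q\in(0,\frac12]$ with

$$\frac{L+\varphi(q)}{1-q}<\beta(F,4\eta).$$

Put $\rho=\eta/(4D)$. For every $t$, both $\mathbb Ee^{t(1-\chi)}$ and $\mathbb Ee^{tg(1-\chi)}$ tend to $1$ as $M\to\infty$. By Chernoff's bound we can therefore fix $M$ so that each of

$$\nu_0\le q,\qquad\frac1N\sum_{k\in T}g(\xi^k)\le\rho \tag{4.9}$$

fails with probability at most $e^{-LN}$.

Apply Proposition 4.1 and suppose that (4.1), (4.2) and (4.9) hold. Set

$$Q=(1-\nu_0)^{-1}\sum_{l\ge1}\nu_lP(\cdot\mid\Xi_l).$$

Since $P(\Xi_0)\le1$, (4.1) gives

$$(1-\nu_0)\mathrm{KL}(Q)=\sum_{l\ge1}\nu_l\log\frac{\nu_l}{P(\Xi_l)}-(1-\nu_0)\log(1-\nu_0)\le L+\varphi(\nu_0).$$

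Thus $\mathrm{KL}(Q)<\beta(F,4\eta)$. Moreover, for all $x\in\mathcal X$,

$$A_N(x)\subset(1-\nu_0)\bar A_Q(x)+\frac1N\sum_{k\in T}W(x,\xi^k)+4\rho\mathcal B.$$

Let $x\in F$ be $\eta$-stationary. Use (3.1) and (3.4), and divide by $1-\nu_0\ge\frac12$. We find that $x$ solves (4.7) with tolerance $4\eta$ for some $n$ of the observations.

For given $N$, there are finitely many possible measures $Q$ and finitely many tuples of indices. For each such pair with $\mathrm{KL}(Q)<\beta(F,4\eta)$, the existence of a solution is a null event. Hence $p_N(F,\eta)\le((N+1)^{r+2}+2)e^{-LN}$ for large $N$. ∎

### 4.3 Polynomial convergence

**Assumption 4.2** *Assumption 4.1(a) holds with $\Lambda=\mathbb R^m_+$. The variables $\theta,Z_1,\dots,Z_m$ are independent. For each $l$ there is $\alpha_l>1$ such that $t^{\alpha_l}\operatorname{Prob}\{Z_l>t\}$ has a positive finite limit as $t\to\infty$.*

For $I\subset\{1,\dots,m\}$ let $\Lambda_I=\{z\ge0:z_l=0\text{ for }l\notin I\}$, and put

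$$\omega(I)=\sum_{l\in I}\alpha_l-1\quad(I\ne\emptyset),\qquad\omega(\emptyset)=0.$$

Call a pattern $(I_1,\dots,I_n)$ *$\eta$-effective* if, with positive probability, there are $x\in F$ and $z^j\in\Lambda_{I_j}$ such that

$$0\in\bar A(x)+\sum_{j=1}^nW(x,\theta^j,z^j)+\mathcal N^\eta(x). \tag{4.10}$$

Call it *effective* if it is $\eta$-effective for every $\eta>0$. Let $\pi(F)$ be the least value of $\sum_j\omega(I_j)$ over effective patterns, with $\pi(F)=\infty$ if there is none.

**Theorem 4.3** *Let Assumptions 3.1, 3.2 and 4.2 hold, and let $F\subset\mathcal X$ be closed. If $\pi(F)=\infty$, then (4.6) holds. Otherwise, for every sufficiently small $\eta>0$,*

$$p_N(F,\eta)\asymp N^{-\pi(F)}.$$

**Proof.** There are finitely many patterns, so there is $\eta_0>0$ such that every $\eta_0$-effective pattern is effective. If $\pi(F)=\infty$, the pattern with all $I_j=\{1,\dots,m\}$ is not $\eta_0$-effective. Then $F$ is shock-proof and Theorem 4.1 applies. From now on let $\pi=\pi(F)<\infty$ and $0<\eta\le\eta_0/2$.

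*Upper bound.* Put $\rho=\eta_0/(4D)$. Choose $M$ so that Proposition 4.2 applies and $\mathbb E[\|Z\|(1-\chi)]\le\rho/2$. For $\gamma>0$, let $\hat Z^k$ be $Z^k$ with all components not exceeding $\gamma N$ replaced by zero. Put $V_k=(1-\chi_k)\|Z^k-\hat Z^k\|$, and fix $p\in(1,2]$ below every $\alpha_l$. Then

$$V_k\le m\gamma N,\qquad\mathbb EV_k\le\rho/2,\qquad\mathbb EV_k^2\le(m\gamma N)^{2-p}\,\mathbb E\|Z\|^p.$$

Lemma 2.1(iv) gives

$$\operatorname{Prob}\Big\{\sum_kV_k>\rho N\Big\}=O\big(N^{-(p-1)\rho/(2m\gamma)}\big).$$

Fix $\gamma$ so small that this is $O(N^{-\pi})$.

Suppose that (4.5) holds, that $\sum_kV_k\le\rho N$, and that $x\in F$ is $\eta$-stationary. Then

$$0\in\bar A(x)+\sum_{k\in T}W(x,\theta^k,\hat Z^k/N)+\mathcal N^{\eta_0}(x).$$

By Carathéodory's theorem and homogeneity, (4.10) holds with tolerance $\eta_0$ for some observations $k_1<\dots<k_n$ and the pattern $I_j=\{l:Z_l^{k_j}>\gamma N\}$. Outside a finite union of null events, this pattern is $\eta_0$-effective, so $\sum_j\omega(I_j)\ge\pi$.

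The probability that a given pattern occurs at distinct indices is at most

$$\prod_{j:\,I_j\ne\emptyset}\Big(N\prod_{l\in I_j}\operatorname{Prob}\{Z_l>\gamma N\}\Big)=O\big(N^{-\sum_j\omega(I_j)}\big).$$

Summing over the effective patterns proves the upper bound.

*Lower bound.* Take an effective pattern that attains $\pi$, and let $I_1,\dots,I_s$ be its nonempty sets. Apply Lemma 4.1 with $Q=P$, $\Lambda_j=\Lambda_{I_j}$, and $\Lambda_j'$ the set of rational vectors in $\Lambda_{I_j}$ with support exactly $I_j$. Now $\rho=\eta/(8nD)$. Choose $\rho'\in(0,\rho]$ with $2\rho'<\|\bar z^j\|$ for all $j$. By Assumption 4.2,

$$\operatorname{Prob}\{\|Z/N-\bar z^j\|<\rho'\}\ge cN^{-\omega(I_j)-1}$$

for some $c>0$ and all large $N$. The condition on $g$ in (4.8) fails with exponentially small probability. Hence (4.8), with $\rho'$ in its second condition, has probability at least $c'N^{-\pi-s}$ for some $c'>0$.

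Condition on the first $s$ observations. By Lemma 2.2 and $\mathbb E\|Z\|<\infty$, the event

$$E_N(a)\cap\{\|Z^k\|\le\rho'N\text{ for all }k>s\}$$

has probability at least $\frac12$ for large $N$, uniformly in $a$. On the combined event, $F$ contains an $\eta$-stationary point and $\{k:\|Z^k\|>\rho'N\}=\{1,\dots,s\}$.

The same bound holds for each of the $\binom Ns$ possible values of this index set, and these events are disjoint. Therefore $p_N(F,\eta)\ge\frac12c'\binom NsN^{-\pi-s}$, which is of order $N^{-\pi}$. ∎

## 5 Exact equilibria and two examples

In strongly monotone games the tolerance can be removed from the lower bounds.

**Theorem 5.1** *Let $X=\mathcal X$. Suppose there is $\mu>0$ such that, for every $\xi$, the mapping $A(\cdot,\xi)$ has a closed graph and is strongly monotone on $X$ with modulus $\mu$. Let $x^*$ and $x^N$ be the unique solutions of (1.2) and (1.3), and put $P_N(\epsilon)=\operatorname{Prob}\{\|x^N-x^*\|\ge\epsilon\}$.*

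(i) *Under the assumptions of Theorem 4.2, $P_N(\epsilon)$ decays exponentially for every $\epsilon>0$ if and only if every $F_\epsilon$ is shock-proof. If $g$ has all exponential moments, then $N^{-1}\log P_N(\epsilon)\to-\beta(F_\epsilon)$ for all but countably many $\epsilon$.*

(ii) *Under the assumptions of Theorem 4.3, $P_N(\epsilon)$ decays exponentially if $\pi(F_\epsilon)=\infty$. For all but finitely many of the remaining $\epsilon$, $P_N(\epsilon)\asymp N^{-\pi(F_\epsilon)}$.*

**Proof.** The solutions exist by Kakutani's theorem and are unique by strong monotonicity. If $x$ is $\eta$-stationary, adding the variational inequalities at $x$ and $x^N$ gives $\mu\|x-x^N\|^2\le\eta$. Thus, for $\epsilon'>\epsilon$ and $0<\eta\le\mu(\epsilon'-\epsilon)^2$,

$$p_N(F_{\epsilon'},\eta)\le P_N(\epsilon)\le p_N(F_\epsilon,\eta).$$

Both $\beta(F_\epsilon)$ and $\pi(F_\epsilon)$ are nondecreasing in $\epsilon$, and the latter takes finitely many values. The claims follow from Theorems 4.2 and 4.3. ∎

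In both examples below, $Z\ge0$ is a scalar that is independent of $\theta$ and has a power tail of index $\alpha>1$, as in Assumption 4.2.

**Example 5.1** (Laws at fixed points do not determine the rate.) Let $X=\mathcal X=[0,1]^2$, let $\theta$ be uniform on $[0,1]$, and let

$$v_i(x,\xi)=x_i+Z\,|\theta x_1-(1-\theta)x_2|,\qquad i=1,2.$$

At a fixed $x\ne0$, the set $A(x,\xi)$ is almost surely a single vector $a$, and

$$a^Tx=f(x,\xi):=x_1+x_2+Z\,|\theta x_1-(1-\theta)x_2|\ge\|x\|.$$

So $X^*=\{0\}$, and this remains true under every $Q\in\mathcal Q$. Let $0<\epsilon\le1$. The empty pattern is not effective for $F_\epsilon$, so Theorem 4.3 gives $p_N(F_\epsilon,0)=O(N^{1-\alpha})$.

Suppose that $\theta^k\in[\frac13,\frac23]$ and $Z^k\ge3(N+\sum_{l\ne k}Z^l)$ for some $k$. On the ray $\theta^kx_1=(1-\theta^k)x_2$, the kink of observation $k$ contributes a set containing $\frac{Z^k}{3N}[-1,1]^2$ to $A_N(x)$. Hence $0\in A_N(x)$ there. By convexity, every point of this ray in $X$ is an exact Nash equilibrium of the sampled game. These $N$ events are disjoint, and each has probability at least $cN^{-\alpha}$ for large $N$. Therefore $p_N(F_\epsilon,0)\asymp N^{1-\alpha}$.

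Now let a single player minimize $\mathbb E[f(x,\xi)]$ over $X$. At each fixed $x\ne0$, the set $\partial f(x,\xi)$ coincides almost surely with $A(x,\xi)$. But $a^Tx=f(x,\xi)$ for *every* $x$ and every $a\in\partial f(x,\xi)$. So for this problem $p_N(F_\epsilon,\eta)=0$ for all $N$ and all $\eta<\epsilon$.

**Example 5.2** ($n$ observations are needed.) Let $n\ge2$ and $X=\mathcal X=[0,1]^n$. Let $\theta$ be uniform on $\{1,\dots,n\}$, let $\mathbb EZ\le n/2$, and put

$$v_i=x_i\big(1-Z\,\mathbf 1\{\theta=i\}\,\psi_i(x)\big),\qquad\psi_i(x)=\Big(2\min_{j\ne i}x_j-1\Big)_+.$$

Take $W=A-(1,\dots,1)$. Every component of $\bar A$ is at least $\frac12$, so $X^*=\{0\}$.

With fewer than $n$ shocks, some player $i$ receives none, and (4.10) forces $x_i\le2\eta$. If $\eta\le\frac14$, then $\psi_j(x)=0$ for all $j\ne i$, and so $x_j\le\eta$. On the other hand, $n$ large shocks of distinct types make $(1,\dots,1)$ a solution. Hence $\pi(F_\epsilon)=n(\alpha-1)$ for $0<\epsilon\le\sqrt n$. In particular, Theorem 4.1 would be false if Definition 3.2 used only $n-1$ observations.

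## 6 Application to an electricity market

### 6.1 The model

We consider a variant of the Cournot market of [24, Section 6.1], with shortfall penalties in place of options. Generator $i\in\{1,\dots,n\}$ commits a quantity $q_i\in[0,q_i^u]$ before its available capacity $\theta_i\ge0$ is known. It buys any shortfall at an imbalance price $Z_i$. Its loss is

$$v_i(q,\xi)=C_i(q_i)-q_i\Big(a-b\sum_jq_j\Big)+Z_i(q_i-\theta_i)_+.$$

**Assumption 6.1** *The slope $b$ is a positive constant, and the random intercept $a$ satisfies $\mathbb Ee^{\tau|a|}<\infty$ for some $\tau>0$. Each $C_i$ is convex and continuously differentiable, and each $\theta_i$ has no atoms. The prices $Z_i\ge0$ are independent of each other and of $\theta$, with power tails of indices $\alpha_i>1$ as in Assumption 4.2.*

Take $W(q,\theta,z)=\prod_iz_i\,\partial(q_i-\theta_i)_+$. The mean mapping is the continuous function $h$ with components

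$$h_i(q)=C_i'(q_i)-\mathbb Ea+b\sum_jq_j+bq_i+\mathbb E[Z_i]\operatorname{Prob}\{\theta_i\le q_i\}.$$

Assumptions 3.1, 3.2(a) and 4.2 hold, and Theorem 5.1 applies with $\mu=b$. The game is convex, so the solutions $q^*$ and $q^N$ of (1.2) and (1.3) are the true and sampled Nash equilibria.

### 6.2 The rate of convergence

Let $r_i(q)$ be generator $i$'s unique best response to $q_{-i}$ in the true game, and let $\underline\theta_i=\operatorname{ess\,inf}\theta_i$. Define

$$c_i(q)=\begin{cases}0,&q_i=r_i(q),\\ \alpha_i-1,&\underline\theta_i\le q_i<r_i(q),\\ \infty,&\text{otherwise},\end{cases}\qquad\pi^*(\epsilon)=\inf_{q\in F_\epsilon}\sum_ic_i(q).$$

**Theorem 6.1** *Let Assumption 6.1 hold. If $\pi^*(\epsilon)=\infty$, then $\operatorname{Prob}\{\|q^N-q^*\|\ge\epsilon\}$ decays exponentially. For all but finitely many of the remaining $\epsilon>0$,*

$$\operatorname{Prob}\{\|q^N-q^*\|\ge\epsilon\}\asymp N^{-\pi^*(\epsilon)}.$$

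*The decay is exponential for every $\epsilon>0$ if and only if $q_i^*\le\underline\theta_i$ for all $i$.*

**Proof.** We show that

$$\pi^*(\epsilon)\le\pi(F_\epsilon)\le\pi^*(\epsilon')\quad\text{for all }\epsilon'>\epsilon. \tag{6.1}$$

Since $\pi^*$ is nondecreasing and takes finitely many values, the first two claims then follow from Theorem 5.1(ii).

Take an effective pattern and put $I=\bigcup_jI_j$. For each $\eta>0$ there are $q^\eta\in F_\epsilon$ and $d^\eta\ge0$ with $-h(q^\eta)-d^\eta\in\mathcal N^\eta(q^\eta)$, where $d_i^\eta=0$ unless $i\in I$ and $q_i^\eta\ge\underline\theta_i$. Let $q^\eta\to q$ along a sequence $\eta\downarrow0$.

Testing with the deviation of generator $i$ to zero gives $h_i(q)q_i\le0$, and hence $q_i\le r_i(q)$. If $i\notin I$ or $q_i<\underline\theta_i$, then eventually $d_i^\eta=0$, and so $q_i=r_i(q)$. Therefore

$$\sum_ic_i(q)\le\sum_{i\in I}(\alpha_i-1)\le\sum_j\omega(I_j),$$

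which proves the first inequality in (6.1).

Next let $q\in F_{\epsilon'}$ have $\sum_ic_i(q)<\infty$, and put $I=\{i:q_i<r_i(q)\}$. For $i\in I$ we have $h_i(q)<0$ and $\underline\theta_i\le q_i<q_i^u$. Raise these coordinates slightly to obtain $q'\in F_\epsilon$ with $h_i(q')<0$ and $q_i'>\underline\theta_i$ for $i\in I$.

Assign one observation to each $i\in I$. With positive probability, each assigned observation has $\theta_i<q_i'$, and a shock in its $i$th price alone can then cancel $h_i(q')$. The other generators satisfy their first order conditions up to an error that vanishes as $q'\to q$. So the pattern of singletons $\{i\}$, $i\in I$, is effective. This proves the second inequality in (6.1).

For the last claim, suppose $q_i^*\le\underline\theta_i$ for all $i$. If $\sum_ic_i(q)<\infty$, then $h_i(q)(q_i^*-q_i)\ge0$ for every $i$, and strong monotonicity gives $q=q^*$. Hence $\pi^*(\epsilon)=\infty$ for every $\epsilon>0$.

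If instead $q_i^*>\underline\theta_i$ for some $i$, let $q$ be the equilibrium of the true game with the extra constraint $q_i\le\underline\theta_i$. Then $q\ne q^*$, so $q_i=\underline\theta_i<r_i(q)$. Hence $\pi^*(\epsilon)\le\alpha_i-1$ for all small $\epsilon$, and the decay is not exponential for every $\epsilon$. ∎

## Appendix

**Proof of Lemma 2.2.** Let the observations have law $Q$. Split $a$ according to whether $\kappa\le M$, and bound the variance of the bounded part. This gives

$$\mathbb E_{Q^N}\Big\|\frac1N\sum_{k>s}a(\xi^k)-\mathbb E_Qa\Big\|\le\frac{s\,\mathbb E_Q\kappa}N+\frac M{\sqrt N}+2\,\mathbb E_Q[\kappa\mathbf 1\{\kappa>M\}].$$

Hence $Q^N(E_N(a))\to1$ uniformly in $a$. For $Q=P$ this is the second claim.

Let $f=dQ/dP$ and $\delta>0$. By the law of large numbers, the event

$$G_N=\Big\{\prod_kf(\xi^k)\le e^{N(\mathrm{KL}(Q)+\delta)}\Big\}$$

has $Q^N$-probability tending to one. Since

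$$P^N(E_N(a))\ge e^{-N(\mathrm{KL}(Q)+\delta)}\,Q^N(E_N(a)\cap G_N),$$

the first claim follows. ∎

**Proof of Lemma 3.1.** If $V$ is a finite $t$-net of $\mathcal B$, then

$$\mathbb H(A(x,\xi),A(x',\xi))\le\sum_{u\in V}|\sigma(A(x,\xi),u)-\sigma(A(x',\xi),u)|+2t\kappa(\xi). \tag{A.1}$$

Suppose Assumption 3.2(a) holds, and fix $\bar x\in\mathcal X$. Outer semicontinuity and dominated convergence give

$$\lim_{r\downarrow0}\ \mathbb E\sup_{x\in\mathcal X,\ \|x-\bar x\|\le r}\mathbb D(A(x,\xi),A(\bar x,\xi))=0. \tag{A.2}$$

For fixed $u$, put $\Delta=\sigma(A(x,\xi),u)-\sigma(A(\bar x,\xi),u)$. As $x\to\bar x$, we have $\mathbb E\Delta_+\to0$ by (A.2), and $\mathbb E\Delta\to0$ by the assumed continuity. So $\mathbb E|\Delta|\to0$, and (A.1) gives $\mathbb E\,\mathbb H(A(x,\xi),A(\bar x,\xi))\to0$.

A supremum of averages is at most the average of the suprema. Thus both inequalities of the lemma hold on a neighborhood of $\bar x$ in $\mathcal X$. Finitely many such neighborhoods cover $\mathcal X$.

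Suppose Assumption 3.2(b) holds. By the Tarski–Seidenberg theorem, the functions $\sigma(A(x,\xi),u)$ and $\mathbb H(A(x,\xi),A(x',\xi))$ are semialgebraic in all their arguments. As functions of $\xi$, indexed by $x,x'\in\mathcal X$ and $u\in\mathcal B$, they form VC-subgraph classes [6, Chapter 5] with integrable envelope $2\kappa$. Such classes are totally bounded in $L^1(P)$, and the expected uniform deviation of their sample means from their expectations tends to zero [22, Theorems 2.6.7 and 2.4.3].

By total boundedness and (A.1), $\mathcal X$ is covered by finitely many balls $U_j$ of radius $\delta$ for the pseudometric $\mathbb E\,\mathbb H(A(x,\xi),A(x',\xi))$. Let $\bar x^j$ be their centers. The first inequality of the lemma is then immediate. The second follows from the uniform law of large numbers and $\mathbb D\le\mathbb H$. ∎
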